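\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tP}{\underline{\mathbf P}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\newcommand{\ve}{\mathbf e}
\newcommand{\vp}{\mathbf p}
\newcommand{\E}{\mathbb E}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1.}}

\title{Forgetful PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a third-order stochastic tensor, higher-order PageRank is unique at every
damping factor $\alpha<1$, while multilinear PageRank may have several
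solutions once $\alpha>1/2$. The surfers behind the two models differ in how
far back they look for their previous state. We ask how far back a surfer can
look before uniqueness is lost. Let the lag $L$ be drawn afresh at each step
from a fixed law, and put $\kappa=\liminf_{s\to\infty}\E\min(L,s)/\log s$. When
the lag probabilities are eventually nonincreasing, we prove that the
stationary distribution is unique for all tensors, all teleportation vectors,
and all $\alpha<1$ if and only if $\kappa\le1$. Stretching a nonincreasing lag
law drives the uniqueness threshold to the multilinear value $1/2$ if
$\kappa>0$, and leaves it at $1$ otherwise. Our examples of nonuniqueness use a
teleportation vector with a zero entry. Under uniform teleportation, the same
threshold marks the loss of dimension-free stability. We also find the
worst-case $1$-norm error of multilinear PageRank as an approximation to the
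marginal of higher-order PageRank. Over all dimensions, it is
$2\alpha^2/(1-\alpha+\alpha^2)$.
\end{abstract}

\section{Introduction}

PageRank ranks the states of a Markov chain by following a surfer who obeys the
chain with probability $\alpha$ and teleports otherwise~\cite{page}. Any amount
of teleportation makes the ranking unique. It also limits the effect of errors
in the data, no matter how many states there are.

Gleich, Lim, and Yu~\cite{gly} carried this construction to second-order chains
in two ways. In \emph{higher-order PageRank}, the surfer moves according to its
current state and its previous state, and the answer is unique for all
$\alpha<1$. In \emph{multilinear PageRank}, a cheaper approximation, the surfer
has forgotten the previous state and substitutes a random state from its whole
history. Their uniqueness theorem then requires $\alpha<1/2$. Later work has
extended that range by imposing conditions on the tensor~\cite{ft,llnv}.

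We leave the tensor arbitrary and vary the surfer. The two surfers use the same
table of probabilities and the same teleportation, and they differ in the age
of the state they recall. \emph{How old can that state be before teleportation
stops guaranteeing a unique ranking?}

To make this precise, we let the surfer recall the state it occupied $L$ steps
ago, where $L$ has a fixed law $w$ (Section~\ref{sec:surfer}). The answer
depends on the number
\begin{equation}\label{eq:kappa}
 \kappa(w)=\liminf_{s\to\infty}\frac{H(s)}{\log s},
 \qquad H(s)=\E\min(L,s).
\end{equation}
If $w_k$ is eventually nonincreasing, then uniqueness holds for all data and
all $\alpha<1$ exactly when $\kappa\le1$ (Theorem~\ref{thm:main}). The same
theorem recovers the constant $1/2$. Every law gives uniqueness for
$\alpha<\frac12+\frac1{2\kappa}$, and stretching a nonincreasing law with
$\kappa>0$ sends its threshold to $1/2$.

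Our examples of nonuniqueness teleport to a proper subset of the states, as
does the example in~\cite{gly}. With uniform teleportation the threshold
appears in another form. Above it, arbitrarily small changes to a large tensor
can move the ranking by a fixed amount (Theorem~\ref{thm:theta}).

The same framework measures the quality of the multilinear approximation.
Experiments have found it strongly correlated with the higher-order answer on
some problems~\cite{wc} and inaccurate on others~\cite{hw}. We compute the
worst-case error exactly (Section~\ref{sec:error}).

The main difficulty is to prove that uniqueness fails when $\kappa>1$. This is
a question about oriented long-range percolation on a line. The sharp result we
know for such a model treats probabilities of order $k^{-2}$ by a multiscale
analysis~\cite{msv}. A law with $\kappa>1$ can be far smaller than this over
enormous ranges of $k$. We handle all monotone laws with one explicit Lyapunov
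function, which also extends the percolation theorem
(Remark~\ref{rem:bond}).

\section{Background}

\subsection{Notation}
All tensors have order three. A tensor $\tP$ on $n$ states is \emph{stochastic}
if each column $P(\cdot,j,k)$ is a probability vector. We write
$[\tP(\vx,\vy)]_i=\sum_{jk}P(i,j,k)x_jy_k$, and $\ve$ is the vector of ones.
A \emph{problem} consists of a stochastic tensor $\tP$ and a probability vector
$\vv$, in any finite dimension. Throughout, $0<\alpha<1$,
$a_+=\max(a,0)$, and logarithms are natural.

\subsection{Higher-order and multilinear PageRank}
The higher-order PageRank chain~\cite{gly} has transitions
\[
 \Pr(S_t=i\mid S_{t-1}=j,\ S_{t-2}=k)=\alpha P(i,j,k)+(1-\alpha)v_i .
\]
It has a unique stationary law, and we call the stationary distribution of
$S_t$ its \emph{marginal}. Treating $S_{t-1}$ and $S_{t-2}$ as independent, as
proposed by Li and Ng~\cite{ln}, leads to
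\begin{equation}\label{eq:ml}
 \vx=\alpha\tP(\vx,\vx)+(1-\alpha)\vv .
\end{equation}
A probability vector solving \eqref{eq:ml} is a \emph{multilinear PageRank
vector}. The associated process is the spacey random surfer~\cite{bgl,gly},
whose lag at time $t$ is essentially uniform on $\{1,\dots,t\}$.

\subsection{Chains of infinite order}
A surfer with unbounded lags is a chain of infinite order, and such chains can
have several stationary laws~\cite{bk}. Berbee~\cite{berbee} and Comets,
Fern\'andez, and Ferrari~\cite{cff} prove uniqueness by regeneration. For our
surfer their criterion covers $\alpha\kappa<1$. We borrow from that literature
the device of tracing backward the random choices that determine a state.

Johansson and \"Oberg~\cite{jo} prove uniqueness for strictly positive
transition probabilities with square-summable variations. This covers our
surfer when $\vv>0$ and $\sum_k\Pr(L>k)^2<\infty$. For such lag laws, an
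example of nonuniqueness must therefore have zeros in $\vv$.

\subsection{Long-range percolation}
Open each bond of length $k$ in $\mathbb Z$ independently with probability
$p_k$. Newman and Schulman~\cite{ns} proved that there is an infinite cluster
when $\lim k^2p_k>1$ and $p_1$ is near $1$. Aizenman and Newman~\cite{an}
showed that the constant is sharp and the transition is discontinuous; see
\cite{dgt} for short proofs. We need \emph{oriented} paths, which always move
in one direction. These were obtained in~\cite{ns} for powers slower than
$k^{-2}$, and by Marchetti, Sidoravicius, and Vares~\cite{msv} for
$p_k=1-e^{-\beta/k^2}$ with $\beta>1$.

Two recent papers are also related. Amit~\cite{amit} finds the asymptotic
oriented threshold for $p_k\propto k^{-1-\sigma}$ as $\sigma\to0$ by a
second-moment argument. Wang, Li, Chen, and Yao~\cite{wlcy} use the analogue of
\eqref{eq:kappa} to study the onset of order in Ising chains with arbitrary
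summable ferromagnetic couplings, which is an unoriented problem. Our proofs do
not rely on the results in this subsection or the preceding one.

\section{The forgetful surfer}\label{sec:surfer}

\begin{definition}[Forgetful PageRank]
Let $w$ be a probability distribution on $\{1,2,\dots\}$. The \emph{forgetful
surfer} with \emph{lag law} $w$ moves according to
\begin{equation}\label{eq:surfer}
 \Pr(S_t=i\mid S_{t-1},S_{t-2},\dots)
 =\alpha\sum_{k\ge1}w_k\,P(i,S_{t-1},S_{t-k})+(1-\alpha)v_i .
\end{equation}
A \emph{$w$-PageRank vector} is the distribution of $S_0$ in a stationary
process $(S_t)_{t\in\mathbb Z}$ satisfying \eqref{eq:surfer}.
\end{definition}

Such a vector always exists. The right side of \eqref{eq:surfer} is continuous
in the past, so we may start from any fixed past and take a limit point of the
time-averaged laws.

The choice $w_2=1$ gives the marginal of higher-order PageRank. The spacey
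surfer has no fixed lag law, since its lags grow without bound. We approach it
through the \emph{stretched} laws
\[
 w^{(N)}_k=\frac1N\,w_{\lceil k/N\rceil},\qquad N=1,2,\dots .
\]

\subsection{The ancestry of a step}
For each $t\in\mathbb Z$, draw a lag $L_t\sim w$ and a bit $B_t$ with
$\Pr(B_t=1)=\alpha$, all independently. Given any past up to time $0$, we
generate the surfer as follows. If $B_t=0$, draw $S_t$ from $\vv$. If $B_t=1$,
draw it from $P(\cdot,S_{t-1},S_{t-L_t})$.

When $B_t=1$ we call $t-1$ and $t-L_t$ the \emph{parents} of $t$. The
\emph{ancestry} $A_t$ consists of $t$, its parents, their parents, and so on.
Put
\[
 \theta=\theta(\alpha,w)=\Pr(A_0\text{ is infinite}),\qquad
 \alpha^*(w)=\sup\{\alpha:\theta(\alpha,w)=0\}.
\]
The function $\theta$ is nondecreasing in $\alpha$.

Examine the ancestors from latest to earliest. The number discovered but not
yet examined starts at $1$. At each step it falls by one with probability
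$1-\alpha$, and otherwise it rises by at most one. The gambler's ruin formula
gives
\begin{equation}\label{eq:gw}
 \theta\le(2-1/\alpha)_+ .
\end{equation}

Let $\eta_t$ be the indicator that $A_t$ contains a time $\le0$. Then
\begin{equation}\label{eq:eta}
 \eta_t=1\quad(t\le0),\qquad
 \eta_t=B_t\max(\eta_{t-1},\eta_{t-L_t})\quad(t\ge1),
\end{equation}
and $\Pr(\eta_t=1)=\Pr(\inf A_0\le-t)$ decreases to $\theta$.

\subsection{Uniqueness and sensitivity}
The number $\theta$ measures two ways in which a ranking can be unreliable.

\begin{theorem}\label{thm:theta}
Fix $\alpha$ and any lag law $w$.
\begin{enumerate}
\item[(a)] Two $w$-PageRank vectors of the same problem differ by at most
$2\theta$ in the $1$-norm, and a two-state problem attains this bound. Thus
every problem has a unique $w$-PageRank vector if and only if $\theta=0$.
\item[(b)] Consider, in all dimensions $n$, pairs of problems with
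$\vv=\ve/n$ whose corresponding columns differ by at most $\varepsilon$ in the
$1$-norm. The supremum of the $1$-norm distance between their $w$-PageRank
vectors tends to $2\theta$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Part (a)} Start two surfers from stationary pasts and give them the same
random choices after time $0$. They agree at time $t$ whenever $\eta_t=0$.
Letting $t\to\infty$ proves the bound.

For equality, use the states $\{0,1\}$, teleport to $0$, and let the tensor
send $(j,k)$ to $\max(j,k)$. The zero process is a stationary surfer. So is
$\xi_t=\mathbf 1\{A_t\text{ is infinite}\}$, because
$\xi_t=B_t\max(\xi_{t-1},\xi_{t-L_t})$ and $(B_t,L_t)$ is independent of the
earlier values of $\xi$.

\step{Upper bound in (b)} Use the same bits, lags, and teleport destinations
for the two surfers, and couple corresponding columns optimally. If $A_t$ has
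at most $K$ elements, all positive, the surfers disagree at time $t$ with
probability at most $K\varepsilon/2$. Hence the distance is at most
$2\Pr(|A_0|>K)+K\varepsilon$. Let $\varepsilon\to0$ and then $K\to\infty$.

\step{Lower bound in (b)} Let $n\ge3$, and call the states $1$ and $2$
\emph{colors}. On input $(j,k)$, output $j$ if it is a color, otherwise $k$ if
it is a color, and otherwise $3$. The tensor $\tP$ follows this rule and then
replaces a colored output by $1$ with probability $\varepsilon/2$. The tensor
$\tP'$ replaces it by $2$ instead. Their columns differ by at most
$\varepsilon$.

Start the surfer for $\tP$ from the past that is constantly $1$. By
\eqref{eq:eta}, $S_t$ is a color whenever $\eta_t=1$. If $S_t=2$, this color
was copied along a line of parents from a teleportation to $2$, and was never
replaced. The line does not depend on the replacement coins. According to
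whether its length is at most $K$ or not,
\[
 \Pr(S_t=2)\le\beta:=2^{K+1}/n+(1-\varepsilon/2)^K .
\]
Time averaging gives a $w$-PageRank vector with $y_2\le\beta$ and
$y_1\ge\theta-\beta$. By symmetry $\tP'$ has one with $y'_1\le\beta$ and
$y'_2\ge\theta-\beta$. Their distance is at least $2\theta-4\beta$. Let
$n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Forgetful PageRank and multilinear PageRank}\label{sec:error}

A \emph{chain} from time $0$ is a sequence of choices between the first and the
second parent. We regard the two choices as different even when $L_t=1$. Call
the ancestry \emph{simple} if it is finite and no time is reached by two
different chains. Let $\chi(\alpha,w)$ be the probability that $A_0$ is not
simple.

\begin{theorem}\label{thm:error}
Fix $\alpha$ and any lag law $w$. If $\vx$ is a multilinear PageRank vector and
$\vy$ is a $w$-PageRank vector of the same problem, then
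$\|\vx-\vy\|_1\le2\chi$. For each $\varepsilon>0$ there is a problem with
$\vv=\ve/n$ in which every such pair has $\|\vx-\vy\|_1\ge2\chi-\varepsilon$.
\end{theorem}

\begin{proof}
\step{Upper bound} Consider finite ordered trees $T$ in which each node has
zero or two children, and let $|T|$ count the internal nodes. Put $\vp_T=\vv$
for a single node, and $\vp_T=\tP(\vp_{T_1},\vp_{T_2})$ if the root has
subtrees $T_1,T_2$. Repeated substitution in \eqref{eq:ml} gives, entrywise,
\begin{equation}\label{eq:trees}
 \vx\ge\sum_T\alpha^{|T|}(1-\alpha)^{|T|+1}\vp_T .
\end{equation}
Let $\pi_T$ be the probability that the ancestry is simple with shape $T$. On
that event the state has law $\vp_T$, so $\vy\ge\sum_T\pi_T\vp_T$.

The lags assign a time to each node of $T$. The event just described requires
these times to be distinct and prescribes their bits. Therefore
\begin{equation}\label{eq:pi}
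 \pi_T=\alpha^{|T|}(1-\alpha)^{|T|+1}
 \Pr(\text{the nodes of $T$ receive distinct times}).
\end{equation}
Both $\vx$ and $\vy$ thus dominate a vector of mass $\sum_T\pi_T=1-\chi$, which
proves the bound.

\step{Infinite ancestries} Fix $k$ with $w_k>0$. If $s\in A_0$ and
$B_s=B_{s-1}=B_{s-k}=1$ and $L_s=L_{s-1}=k$, then two chains reach $s-k-1$.
Test this at $s=0$, then at the latest ancestor before $s-k$, and continue.
Whether a time belongs to $A_0$ depends only on later variables, so each test
succeeds with conditional probability at least $\alpha^3w_k^2$. An infinite
ancestry therefore almost surely contains a time reached twice. Consequently,
the probability $\chi_K$ that two chains of length at most $K$ reach the same
time increases to $\chi$.

\step{Lower bound} We build a tensor that records the ancestry. A \emph{record}
is a tree of height at most $K$ whose nodes carry names from $\{1,\dots,J\}$.
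Let $R$ be the number of records. The states are the records together with
$n-R$ \emph{blanks}, where $J$ divides $n-R$. Each blank is read as a one-node
record, with equally many blanks for each name. On input $(j,k)$, the tensor
creates a root with a uniformly random name, attaches $j$ and $k$ as subtrees,
and cuts the result off at height $K$. Let $\mathcal R$ be the set of records
with a repeated name.

Except with probability $2^{K+1}R/n$, all teleportations within $K$ generations
land on blanks. The forgetful surfer's state then displays its chains of length
at most $K$, each labeled with the name drawn at the time it reaches. So
\[
 \vy(\mathcal R)\ge\chi_K-2^{K+1}R/n .
\]
Substituting \eqref{eq:ml} into itself describes a sample from $\vx$ in the
same way, except that different chains draw independent names. So
\[
 \vx(\mathcal R)\le4^{K+1}/J+2^{K+1}R/n .
\]
Since $\|\vx-\vy\|_1\ge2(\vy(\mathcal R)-\vx(\mathcal R))$, it suffices to
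choose $K$, then $J$, then $n$ large.
\end{proof}

\begin{corollary}\label{cor:error}
Over all problems, the supremum of the $1$-norm distance between a multilinear
PageRank vector and the marginal of higher-order PageRank is
\[
 \frac{2\alpha^2}{1-\alpha+\alpha^2}.
\]
For any law $w$, the corresponding supremum for $w^{(N)}$-PageRank tends to
$2(2-1/\alpha)_+$ as $N\to\infty$. Both statements remain true if we require
$\vv=\ve/n$.
\end{corollary}

\begin{proof}
Let $w_2=1$. If $B_0=B_{-1}=1$, then $-2$ is reached twice. So $A_0$ is simple
exactly when $B_0=0$, or when $B_0=1$, $B_{-1}=0$, and $A_{-2}$ is simple.
Hence $1-\chi=(1-\alpha)+\alpha(1-\alpha)(1-\chi)$, which gives the formula.

The probability in \eqref{eq:pi} is unchanged if each internal node of $T$
draws its own independent lag. Two given nodes then receive equal times for at
most one value of the lag at their last common node. Since
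$\max_kw^{(N)}_k\le1/N$, the probability tends to $1$. The weights in
\eqref{eq:trees} sum to $1-(2-1/\alpha)_+$, the extinction probability of the
binary branching process. Dominated convergence finishes the proof.
\end{proof}

At $\alpha=0.85$ the worst-case error is about $1.66$, out of a possible $2$.
On the other hand, for $\alpha\le1/2$ the stretched surfers converge to
multilinear PageRank uniformly over all problems.

\section{The uniqueness threshold}\label{sec:main}

By Theorem~\ref{thm:theta}, every problem has a unique $w$-PageRank vector
below $\alpha^*(w)$, and some problem has several above it. We now state our
main result, with the convention $1/0=\infty$.

\begin{theorem}\label{thm:main}
Let $w$ be a lag law and let $\kappa=\kappa(w)$.
\begin{enumerate}
\item[(a)] If $\theta>0$, then $\alpha\theta\kappa\ge1$. Consequently
$\alpha^*(w)\ge\min\{1,\frac12+\frac1{2\kappa}\}$.
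\item[(b)] If $w_k$ is nonincreasing for all large $k$, then $\alpha^*(w)=1$ if
and only if $\kappa\le1$.
\item[(c)] Suppose $w_k$ is nonincreasing. If $\kappa=0$, then
$\alpha^*(w^{(N)})=1$ for every $N$. If $\kappa>0$, then
$\alpha^*(w^{(N)})\to1/2$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{example}
If $\Pr(L>k)=a/(a+k)$, then $\kappa=a$. The mean lag is infinite for every
$a>0$, and uniqueness holds for all problems and all $\alpha$ exactly when
$a\le1$. For $w_k\propto k^{-\gamma}$ with $\gamma>1$, it holds exactly when
$\gamma\ge2$.
\end{example}

\begin{example}\label{ex:irregular}
Let $M_j=2^{2^j}$ for $j\ge1$. Choose $j$ with probability proportional to
$a_j2^j/M_j$, and then choose $L$ uniformly from $\{1,\dots,M_j\}$. The law is
nonincreasing.

If $a_j=j$, then $H(s)$ is at least a constant times $j2^j$ on
$[M_j,M_{j+1}]$. So $\kappa=\infty$ and $\alpha^*<1$, although
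$\Pr(L>k)=k^{-2+o(1)}$ along $k=M_j$. If $a_j=1/j$, then $H(M_j)=O(2^j/j)$. So
$\kappa=0$ and $\alpha^*=1$, although $k^2w_k\to\infty$ along $k=M_j$.
A pointwise comparison with $k^{-2}$ decides neither case.
\end{example}

\subsection{A sufficient condition for uniqueness}
Part (a) is an oriented analogue of the inequality of Aizenman and
Newman~\cite{an}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the stationary process $\xi_t=\mathbf 1\{A_t\text{ is infinite}\}$, and let
$a_s=\Pr(\xi_0=1,\ \xi_1=\dots=\xi_s=0)$. By stationarity, $a_s$ is the
probability that the last one at or before time $0$ occurs at time $-s$. These
probabilities are nonincreasing and sum to at most $1$, so $a_s\le1/s$.

Put $Q_t=\sum_{j\ge0}w_{t+j}\xi_{-j}$. Conditioning on the past up to time $0$,
\[
 a_s=\theta(1-\alpha)\,
 \E\Bigl[\prod_{t=2}^s(1-\alpha Q_t)\Bigm|\xi_0=1\Bigr].
\]
Fix $\varepsilon>0$. Since $Q_t\le\Pr(L\ge t)$, we have
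$\log(1-\alpha Q_t)\ge-(1+\varepsilon)\alpha Q_t$ for all large $t$. The
remaining factors are at least $1-\alpha$.

The process $\xi$ is a shift-equivariant function of an i.i.d.\ sequence, so it
is mixing. Thus $\Pr(\xi_{-j}=1\mid\xi_0=1)\le\theta+\varepsilon$ for all $j$
from some $j_0$ on, and
\[
 \sum_{t\le s}\E[Q_t\mid\xi_0=1]\le j_0+(\theta+\varepsilon)H(s).
\]
Jensen's inequality now yields a constant $C$ such that
\[
 -\log s\ge\log a_s\ge-C-(1+\varepsilon)\alpha(\theta+\varepsilon)H(s).
\]
Divide by $\log s$, let $s\to\infty$, and then let $\varepsilon\to0$. This
gives $\alpha\theta\kappa\ge1$. By \eqref{eq:gw}, it follows that
$(2\alpha-1)\kappa\ge1$.
\end{proof}

\subsection{A Lyapunov function}
For the converse we show that the process \eqref{eq:eta} keeps a positive
density of ones. Assume from now on that $\E L=\infty$, as is the case whenever
$\kappa>0$.

A \emph{history} is a sequence of bits $h=(h_1,h_2,\dots)$, most recent first,
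with finitely many zeros. We write $\sigma h$ for $h$ with the bit $\sigma$
prepended, and $0^gh$ for $h$ with $g$ zeros prepended. Put
$q(h)=\sum_kw_kh_k$. Given the history $h$, the next value of $\eta$ is $1$
with probability $\alpha$ if $h_1=1$, and with probability $\alpha q(h)$ if
$h_1=0$.

We observe the process each time it produces a one. From a history with
$h_1=1$, it produces a gap of $G\ge0$ zeros and then a one. Write
\[
 h'=10^Gh,\qquad
 \Lambda=\sum_{i=0}^{G-1}q(0^ih),\qquad
 \Lambda^\circ=\sum_{i=1}^{G-1}q(0^ih).
\]
Then $\Pr(G=0)=\alpha$ and
$\Lambda\le q(h)+\Lambda^\circ\le1+\Lambda^\circ$. The gap may be very long,
but $\Lambda^\circ$ has an exponential tail whatever the history.

\begin{lemma}\label{lem:gap}
The gap $G$ is almost surely finite, and
$\Pr(\Lambda^\circ>s)\le(1-\alpha)e^{-\alpha s}$ for $s\ge0$. Hence, for
$0<\lambda<\alpha$,
\[
 \E e^{\lambda\Lambda^\circ}\le1+\frac{\lambda(1-\alpha)}{\alpha-\lambda}.
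\]
\end{lemma}

\begin{proof}
For $g\ge1$,
\[
 \Pr(G\ge g)=(1-\alpha)\prod_{i=1}^{g-1}\bigl(1-\alpha q(0^ih)\bigr)
 \le(1-\alpha)\exp\Bigl(-\alpha\sum_{i=1}^{g-1}q(0^ih)\Bigr).
\]
The sum diverges, since $\sum_{i\ge0}q(0^ih)=\sum_jh_j\Pr(L\ge j)=\infty$. For
the tail bound, take the first $g$ at which it exceeds $s$. Integrating the
tail gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:foster}
Suppose that a finite function $\Psi\ge0$ and a constant $b>0$ satisfy
$\E[\Psi(h')+bG]\le\Psi(h)+1$ for every history with $h_1=1$. Then $\theta>0$.
\end{lemma}

\begin{proof}
Let $t_k$ be the $k$th positive time at which $\eta=1$. Summing the hypothesis,
starting from the history of all ones, gives $\E t_k\le Ck$ for some integer
$C$. By Markov's inequality $\sum_{t=1}^{2Ck}\Pr(\eta_t=1)\ge k/2$. Hence
$\theta\ge1/(4C)$.
\end{proof}

A nonincreasing law is a mixture of uniform laws on \emph{windows}
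$\{1,\dots,M\}$, so we build $\Psi$ one window at a time. Fix $0<\delta<1$, put
$\tau=\delta^3/2$, and define
\begin{align*}
 r_M(h)&=\frac1M\sum_{j=1}^Mh_j,&
 D_M(h)&=\sum_{j=1}^M(1-h_j)\,\frac{M+1-j}{M},\\
 u_M(s)&=\frac1M\sum_{j=1}^M\min(j,s),&
 E_M(h)&=\bigl(D_M(h)-\tau M\bigr)_+ .
\end{align*}
The \emph{deficit} $D_M$ weights each zero by how long it will remain in the
window. The \emph{excess} $E_M$ ignores a fixed fraction of the largest
possible deficit. Directly from the definition,
\begin{equation}\label{eq:update}
 D_M(\sigma h)=D_M(h)+r_M(h)-\sigma .
\end{equation}

\begin{lemma}\label{lem:window}
For every history $h$, integer $g\ge1$, and real $s\in[0,g]$,
\begin{align}
 E_M(1h)&\le(E_M(h)-\tau)_+,\label{eq:w1}\\
 E_M(0^gh)&\le E_M(h)+g\min\bigl\{1,\sqrt{1-\delta^3+2/M}\bigr\},\label{eq:w2}\\
 (E_M(0^gh)-s)_+&\le E_M(h)+\sum_{i=0}^{g-1}r_M(0^ih)-(1-\delta)u_M(s).
 \label{eq:w3}
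\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:update}, a one lowers the deficit by $1-r_M\ge D_M/M$. This is at
least $\tau$ when $E_M>0$, which proves \eqref{eq:w1}.

A zero raises the deficit by $r=r_M\le1$. The $\ell=rM$ ones in the window have
total weight at least $\ell(\ell+1)/(2M)$, so the new deficit is at most
$(M+1)/2-\ell(\ell-1)/(2M)$. If the excess increases, this quantity exceeds
$\delta^3M/2$, and then $r^2<1-\delta^3+2/M$. This proves \eqref{eq:w2}.

For \eqref{eq:w3}, write $D=D_M(h)$ and $D'=D_M(0^gh)$. The sum in
\eqref{eq:w3} equals $D'-D$. Put
\[
 Q=E_M(h)+D'-D\ge D'-\tau M .
\]
If the left side of \eqref{eq:w3} is positive, it equals $D'-\tau M-s\le Q-s$,
and we are done because $u_M(s)\le s$. Otherwise we must show that
$Q\ge(1-\delta)u_M(s)$.

If $D'\ge\delta^2M/2$, then $Q\ge(1-\delta)D'$. The $g$ new zeros alone give
$D'\ge u_M(g)\ge u_M(s)$, as required. If $D'<\delta^2M/2$, then the deficit
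stays below $\delta^2M/2$ throughout the gap. A window with a fraction $z$ of
zeros has deficit at least $z^2M/2$. Hence every $r_M(0^ih)$ in the sum exceeds
$1-\delta$, and $Q\ge(1-\delta)g\ge(1-\delta)u_M(s)$.
\end{proof}

We now combine the windows. Take weights $c_M\ge0$ and an integer $k_0\ge0$ with
\begin{equation}\label{eq:mix}
 \sum_Mc_M\le1,\qquad
 \sum_{M\ge k}\frac{c_M}{M}\le w_k\quad\text{for all }k>k_0 .
\end{equation}
Let $b\in(0,1]$ bound the minimum in \eqref{eq:w2} for every $M$ with $c_M>0$.
For $0<\lambda<1$, define
\begin{gather*}
 \Phi_h(s)=\sum_Mc_M\,(E_M(h)-s)_+,\qquad
 Z(h)=e^{\lambda\Phi_h(0)},\qquad
 F(h)=\int_0^\infty\bigl(e^{\lambda\Phi_h(s)}-1\bigr)\,ds,\\
 H_c(s)=\sum_Mc_Mu_M(s),\qquad
 I=\int_0^\infty e^{-\lambda(1-\delta)H_c(s)}\,ds .
\end{gather*}
The function $F$ is finite because no excess is larger than the number of zeros
in $h$. The point of the integral is that a one shifts the integrand to the
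left, while a gap shifts it at most $bG$ to the right. The gain and the loss
are then both boundary terms, and both are controlled by $Z(h)$.

\begin{lemma}\label{lem:drift}
For every history with $h_1=1$,
\[
 \E[F(h')+bG]\le F(h)+1-Z(h)\Bigl(\frac{\alpha\tau}{e}
 -\E\bigl[e^{\lambda(k_0+\Lambda)}\min(bG,I)\bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
\step{The gain from a one} For any history, \eqref{eq:w1} gives
$\Phi_{1h}(s)\le\Phi_h(s+\tau)$. Also $\Phi_h(s)\ge\Phi_h(0)-1$ for $s\le\tau$.
Therefore
\begin{equation}\label{eq:gain}
 F(1h)\le F(h)-\int_0^\tau\bigl(e^{\lambda\Phi_h(s)}-1\bigr)\,ds
 \le F(h)-\tau\bigl(Z(h)/e-1\bigr)_+ .
\end{equation}

\step{The loss from a gap} Suppose $G=g\ge1$. By \eqref{eq:w2},
$\Phi_{0^gh}(s+bg)\le\Phi_h(s)$. Since a one never increases $F$,
\[
 F(h')+bg\le F(0^gh)+bg\le F(h)+\int_0^{bg}e^{\lambda\Phi_{0^gh}(s)}\,ds .
\]
By \eqref{eq:mix}, the quantity $\sum_Mc_Mr_M(0^ih)$ is at most $1$ for all
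$i$, and at most $q(0^ih)$ for $i\ge k_0$. Summing \eqref{eq:w3} over the
windows thus gives
\[
 \Phi_{0^gh}(s)\le\Phi_h(0)+k_0+\Lambda-(1-\delta)H_c(s),\qquad 0\le s\le g .
\]
It follows that
\begin{equation}\label{eq:loss}
 F(h')+bg\le F(h)+Z(h)\,e^{\lambda(k_0+\Lambda)}\min(bg,I).
\end{equation}

Apply \eqref{eq:gain} on the event $G=0$, which has probability $\alpha$, and
\eqref{eq:loss} on its complement. The lemma follows because $\alpha\tau\le1$.
\end{proof}

\subsection{Loss of uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Part (a) covers $\kappa\le1$, so let $\kappa>1$. Choose $k_0$ so large that $w$
is nonincreasing from $k_0$ on and $\tilde w_k=w_{\max(k,k_0)}$ has total mass
at most $1$. This is possible because $kw_k\to0$. The weights
$c_M=M(\tilde w_M-\tilde w_{M+1})$ satisfy \eqref{eq:mix}, and
$H_c(s)=\sum_k\tilde w_k\min(k,s)$ differs from $H(s)$ by at most $k_0$.

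Choose $\delta,\lambda\in(0,1)$ with $\lambda(1-\delta)\kappa>1$, so that
$I<\infty$, and take $b=1$. None of these choices depends on $\alpha$. For
$\alpha>\lambda$, Lemma~\ref{lem:gap} gives
\[
 \E\bigl[e^{\lambda(k_0+\Lambda)}\min(G,I)\bigr]
 \le e^{k_0+1}I\,\E\bigl[e^{\lambda\Lambda^\circ};G\ge1\bigr]
 \le e^{k_0+1}I\,\frac{\alpha(1-\alpha)}{\alpha-\lambda}.
\]
For $\alpha$ near $1$ this is at most $\alpha\tau/e$, uniformly in $h$.
Lemmas~\ref{lem:drift} and~\ref{lem:foster}, with $\Psi=F$, give $\theta>0$.
\end{proof}

\begin{remark}\label{rem:bond}
The proof also applies to independent bond percolation on $\mathbb Z$. Suppose
$(p_k)_{k\ge2}$ is summable and eventually nonincreasing, and
\[
 \liminf_{s\to\infty}\frac1{\log s}\sum_{k\ge2}p_k\min(k,s)>1 .
\]
Then there is an infinite oriented path for $p_1$ near $1$. Indeed, let
$\eta_t$ indicate an open decreasing path from $t$ to $(-\infty,0]$, and put
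$q(h)=\sum_{k\ge2}p_kh_k$. This function is bounded, $\Pr(G=0)\ge p_1$, and
$\Pr(G\ge g)\le(1-p_1)\exp(-\sum_{i=1}^{g-1}q(0^ih))$. Bounds of this form are
all that the proof used about the gaps. The statement contains the oriented
percolation theorem of~\cite{msv}, and it also covers irregular sequences such
as the first one in Example~\ref{ex:irregular}.
\end{remark}

\subsection{Stretched laws}
When $\alpha$ is near $1/2$, gaps are frequent and $F$ alone is not enough. We
add a second term for the windows that carry most of the mass. While ones are
scarce, each one adds nearly a full unit of weight to these windows, and gaps
remove about $(1-\alpha)/\alpha$ units per one. The balance is favorable
precisely when $\alpha>1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A lag drawn from $w^{(N)}$ is stochastically at most $NL$. So $\kappa(w)=0$
implies $\kappa(w^{(N)})=0$, and part (a) applies. Now let $\kappa>0$ and fix
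$\alpha>1/2$. By \eqref{eq:gw}, it suffices to show that
$\theta(\alpha,w^{(N)})>0$ for all large $N$.

\step{Parameters} Put $d_M=M(w_M-w_{M+1})$. The law $w^{(N)}$ is the mixture of
windows of sizes $NM$ with weights $d_M$. Choose $\rho>0$ and
$\lambda\in(0,\alpha)$ with
\begin{equation}\label{eq:balance}
 \frac{1-\alpha}{\alpha-\lambda}<1-4\rho ,
\end{equation}
and choose $M_0$ with $d:=\sum_{M\le M_0}d_M\ge1-\rho$. Call the windows with
$M\le M_0$ \emph{near} and the others \emph{far}. Put
\[
 V_0=\rho^2N/4,\qquad q_0=\rho^2/(16M_0).
\]
By Lemma~\ref{lem:gap}, there is a constant $C$, depending only on $\alpha$ and
$\lambda$, with $\E[(1+\Lambda)e^{\lambda\Lambda}]\le C$. Choose $\delta<1$
such that $\tau\ge1/4$ and $C\sqrt{1-\delta^3}/q_0<\alpha/(8e)$.

\step{The far windows} Form $F$, $Z$, and $I$ from the far windows alone, with
$k_0=0$ and $b=\sqrt{1-\delta^3+2/N}$, which is at most $1$ for $N\ge4$. Let
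$H_1(s)=\sum_{M>M_0}d_Mu_M(s)$. This function is positive for $s>0$ and at
least $H(s)-M_0$. Since
$u_{NM}(s)\ge\frac12\min(NM,s)\ge\frac N2u_M(s/N)$,
\[
 I\le N\int_0^\infty e^{-\lambda(1-\delta)NH_1(s)/2}\,ds=o(N).
\]
Here $\kappa>0$ makes the integral finite for large $N$, and dominated
convergence sends it to zero.

\step{The near windows} Define
\[
 V(h)=\sum_{M\le M_0}d_M\Bigl(\frac{NM+1}2-D_{NM}(h)\Bigr),\qquad
 \bar q(h)=\sum_{M\le M_0}d_M\,r_{NM}(h),
\]
and $Y(h)=e^{\lambda(V_0-V(h))}$. By \eqref{eq:update},
$V(\sigma h)=V(h)+d\sigma-\bar q(h)$. In a window of size $NM$, the total
weight of $\ell$ ones lies between $\ell^2/(2NM)$ and $\ell$. With the
Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:Vq}
 N\bar q(h)^2/2\le V(h)\le NM_0\,\bar q(h).
\end{equation}

During a gap, $V$ falls by the near part of $\Lambda$. By \eqref{eq:w3} with
$s=0$, $\Phi(0)$ rises by at most the far part. The final one does not increase
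$Z$. Hence
\[
 Z(h')Y(h')\le Z(h)Y(h)
 \exp\bigl(\lambda\Lambda-\lambda(d-\bar q(0^Gh))\bigr).
\]
If $V(h)\le2V_0$, then \eqref{eq:Vq} gives $\bar q\le\rho$ throughout the gap,
and $q(h)\le2\rho$. The exponent is then at most
$\lambda\Lambda^\circ-\lambda(1-4\rho)$. By Lemma~\ref{lem:gap} and
\eqref{eq:balance}, the exponential has mean at most $1-\gamma$, for a
$\gamma\in(0,1)$ independent of $N$. If $V(h)>2V_0$, then
$Y(h)\le e^{-\lambda V_0}$, and the exponential has mean at most $C$ because
$\bar q\le d$. In both cases,
\begin{equation}\label{eq:near}
 \E[Z(h')Y(h')]\le(1-\gamma)Z(h)Y(h)+Ce^{-\lambda V_0}Z(h).
\end{equation}

\step{The cost of a gap} We claim that, for large $N$ and every $h$ with
$h_1=1$,
\begin{equation}\label{eq:cost}
 \E\bigl[e^{\lambda\Lambda}\min(bG,I)\bigr]
 \le\gamma Y(h)+C\Bigl(\frac b{q_0}+\frac{4I}{V_0}\Bigr).
\end{equation}
If $V(h)<V_0/2$, the left side is at most $CI=o(N)$, while
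$Y(h)\ge e^{\lambda V_0/2}$. Suppose instead that $V(h)\ge V_0/2$. If $V$ stays
at least $V_0/4$ during the gap, then \eqref{eq:Vq} gives $\bar q\ge q_0$ at
each step, so $\Lambda\ge q_0G$. Otherwise $V$ has fallen by at least $V_0/4$,
so $\Lambda\ge V_0/4$. Either way
$\min(bG,I)\le(b/q_0+4I/V_0)\Lambda$, which proves the claim.

\step{Conclusion} Let $\Psi=F+ZY$. Combining Lemma~\ref{lem:drift} with
\eqref{eq:near} and \eqref{eq:cost}, we obtain
\[
 \E[\Psi(h')+bG]\le\Psi(h)+1-Z(h)
 \Bigl[\frac{\alpha\tau}e
 -C\Bigl(\frac b{q_0}+\frac{4I}{V_0}+e^{-\lambda V_0}\Bigr)\Bigr].
\]
By the choice of $\delta$, the bracket is positive for large $N$.
Lemma~\ref{lem:foster} gives $\theta>0$.
\end{proof}

\section{Discussion}

The uniqueness thresholds of higher-order and multilinear PageRank are the two
extremes of one family. Among eventually nonincreasing lag laws, the
higher-order guarantee survives exactly when $\kappa\le1$, a condition that
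allows an infinite mean lag.

When $\kappa$ is finite, uniqueness is lost abruptly. By
Theorems~\ref{thm:theta}(a) and~\ref{thm:main}(a), the worst-case distance
between two solutions is either zero or at least $2/(\alpha\kappa)$.
Multilinear PageRank behaves differently. By \eqref{eq:trees}, its solutions
lie within $2(2-1/\alpha)_+$ of each other, so they separate continuously as
$\alpha$ passes $1/2$.

Our results are limited to third-order tensors, and they leave two questions
open even there. The first is whether Theorem~\ref{thm:main}(b) holds without
monotonicity. The uniqueness half does, but our Lyapunov function needs the
decomposition into windows. The second is which lag laws give uniqueness for
every problem with $\vv>0$. We have located the loss of dimension-free
stability under uniform teleportation, but the theorem of~\cite{jo} shows that
uniqueness itself can last longer.

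\end{document}
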